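\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Accelerated Proximal Gradient Method with Matrix Backtracking for Multiobjective Optimization: Optimal Complexity for Every Curvature Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For convex composite multiobjective problems with an unknown Lipschitz constant $L(f)$, Huang, Chen and Tang obtained the merit function rate $O(L(f)R/k^2)$. We improve this rate by backtracking on a matrix. Let $B$ be any matrix that bounds the curvature of the smooth parts; $B=L(f)I$ is always allowed. Without knowing $B$ or $R$, our method attains $O(\|B\|_pR/k^{2+1/p})$ after $k$ oracle calls, for all Schatten exponents $0<p\le\infty$ at once. In particular, it has the dimension-free rate $O(\tr(B)R/k^3)$. Given a tolerance $\eps$ and a radius $r\ge\sqrt R$, it needs
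\[
O\Big(1+\inf_{\lambda>0}\Big\{\sqrt{\lambda r^2/\eps}+\sum_{j:\,\lambda_j(B)>\lambda}\ln\frac{\lambda_j(B)}{\lambda}\Big\}\Big)
\]
calls. For every $B$, this is optimal up to an absolute constant among deterministic methods, including those that know $B$. No regularity of the Hessians is assumed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many decisions are judged by several conflicting criteria, and one then looks for a point at which the criteria cannot all be improved. We study the composite problem
\begin{equation}\label{mop}
(MOP)\qquad \min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i,
\end{equation}
where all $f_i,g_i:\R^n\to\R$ are convex. The $g_i$ are given explicitly, while the $f_i$ are smooth and accessible only through values and gradients.

Tanabe et al.\ \cite{TFY} carried the acceleration of Nesterov \cite{Nes83} and of FISTA \cite{BT} over to \eqref{mop}. Huang, Chen and Tang \cite{HCT} combined it with the backtracking rule of \cite{SGB}, so that the Lipschitz constant $L(f)$ of the gradients need not be known. Their main theorem \cite[Theorem 9]{HCT} states that
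\begin{equation}\label{old}
u_0(x_k)\le\frac{4\beta L(f)R}{(k+1)^2}.
\end{equation}
Here $u_0$ is a merit function for weak Pareto optimality, $\beta>1$ is the backtracking factor, and $R$ is a squared distance from $x_0$ to the solutions. Related methods scale the objectives \cite{CTY}, restart the momentum \cite{LTY}, or adapt to H\"older gradients \cite{MIY}. For a known $\ell\ge L(f)$, Huang \cite{Huang} recently proved the bound $2\ell R/(k(k+3))$, and the asymptotic rate $o(k^{-2})$ for a family of momentum rules.

These results describe the curvature of an objective by one number, so they treat a few stiff directions as if every direction were stiff. Finer bounds are known for a single objective under extra hypotheses. On quadratics, conjugate gradients are little affected by outlying eigenvalues \cite{AL}. Liu et al.\ \cite{Liu} exploit decaying Hessian eigenvalues for quadratics and for functions with Lipschitz Hessians. Jiang and Mokhtari \cite{JM} obtain $O(\min\{k^{-2},\sqrt{n\log k}\,k^{-5/2}\})$, also for Lipschitz Hessians. Kunstner et al.\ \cite{Kun} backtrack over diagonal preconditioners under strong convexity. Loginov et al.\ \cite{Log} reach the rate $k^{-3}$ in a setting where the feasible set and the smoothness are measured in two different, given norms.

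We keep the hypotheses of \cite{HCT} and replace $L(f)$ by the spectrum of an unknown matrix $B$ that bounds the curvature. Our contributions are the following.
\begin{itemize}
\item We give a method that needs only $x_0$ and an initial guess $L_0$. If $L_0\le\|B\|_p$, it satisfies
\[
F(x_k)\le F(x_0),\qquad u_0(x_k)\le C_p\frac{\|B\|_pR}{k^{2+1/p}},\qquad 0<p\le\infty
\]
(Theorem \ref{th:rate}). The case $p=\infty$, $B=L(f)I$ is \eqref{old} up to a constant. The case $p=1$ is the rate $O(\tr(B)R/k^3)$.
\item For a given radius and tolerance, we determine the deterministic oracle complexity of \eqref{mop} for every $B$, up to absolute constants (Theorems \ref{th:upper} and \ref{th:lower}). The method that attains it does not know $B$.
\end{itemize}
To our knowledge, both results are new even for $m=1$ and $g_1=0$. They count oracle calls. Our constants are much larger than the one in \eqref{old}, and our steps need more arithmetic.

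Several ingredients are borrowed. The matrix update is a space dilation in the sense of Shor \cite{Shor}. The points that replace the momentum sequence come from a variant of the method of inscribed ellipsoids \cite{TKE}. In this variant the volume is replaced by a Gaussian relative entropy, an objective also used in confidence-weighted learning \cite{CDP}. A different link between dimension-free and ellipsoid methods appears in \cite{RN}. The idea of combining cuts, a point selector and an acceptance rule was suggested by \cite{Log}. The lower bound combines bisection \cite{NY} with local smoothing \cite{GN}.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:alg} describes the method and its two components, and Section \ref{sec:rate} proves the upper bounds. Section \ref{sec:low} gives the lower bound and examples, and Section \ref{sec:con} concludes.

\section{Preliminary Results}\label{sec:pre}
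Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=\langle x,Ax\rangle$. One \emph{oracle call} at $y$ returns $f_i(y)$ and $\nabla f_i(y)$ for all $i$. The next assumption is always in force.

\begin{assumption}\label{a:smooth}
Every $\nabla f_i$ is Lipschitz continuous with constant $L(f)$.
\end{assumption}

A symmetric matrix $B\succeq0$ is a \emph{curvature bound} if
\begin{equation}\label{curv}
f_i(x)\le f_i(y)+\langle\nabla f_i(y),x-y\rangle+\tfrac12\|x-y\|_B^2\qquad\text{for all }x,y,i.
\end{equation}
By the descent lemma, $L(f)I$ is a curvature bound. If each $f_i$ satisfies \eqref{curv} with its own $B_i$, then $\sum_iB_i$ is another. Our upper bounds hold for all curvature bounds simultaneously.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$. Put $\|B\|_p=(\sum_j\lambda_j^p)^{1/p}$, $\|B\|_\infty=\lambda_1$, and
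\begin{equation}\label{DN}
\D_B(\lambda)=\sum_{j:\,\lambda_j>\lambda}\ln\frac{\lambda_j}{\lambda},\qquad
\N_B(t)=\inf_{\lambda>0}\big\{\sqrt{\lambda t}+\D_B(\lambda)\big\}.
\end{equation}
The following lemma is \cite[Theorem 2.1.5]{Nes04} after a linear change of variables.

\begin{lemma}\label{l:coco}
If $A\succ0$ is a curvature bound, then for all $x,y,i$,
\[
\|\nabla f_i(x)-\nabla f_i(y)\|_{A^{-1}}^2\le\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle .
\]
\end{lemma}

A point $x$ is \emph{weakly Pareto optimal} if no $z$ satisfies $F(z)<F(x)$. The set of these points is denoted by $X^*$. The merit function of \cite{merit},
\[
u_0(x)=\sup_{z\in\R^n}\min_i\,[F_i(x)-F_i(z)],
\]
is nonnegative and vanishes exactly on $X^*$. For the starting point $x_0$ and $\mu\ge0$, we use the standard max-type functions
\[
\Phi(x)=\max_i\,[F_i(x)-F_i(x_0)],\qquad \Phi_\mu(x)=\Phi(x)+\frac\mu2\|x-x_0\|^2 .
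\]

\begin{lemma}\label{l:merit}
We have $u_0(x)\le\Phi(x)-\inf\Phi$. Moreover, $F(x)\le F(x_0)$ if and only if $\Phi(x)\le0$.
\end{lemma}
\begin{proof}
If $i$ attains the maximum in $\Phi(z)$, then $F_i(x)-F_i(z)\le\Phi(x)-\Phi(z)$. The second claim is immediate.
\end{proof}

\section{An accelerated proximal gradient method with matrix backtracking}\label{sec:alg}
Fix $\mu\ge0$. Linearizing the $f_i$ at $y$ gives the convex model
\[
M_{y,\mu}(w)=\max_i\big[f_i(y)+\langle\nabla f_i(y),w-y\rangle+g_i(w)-F_i(x_0)\big]+\frac\mu2\|w-x_0\|^2 ,
\]
and $M_{y,\mu}\le\Phi_\mu$. For a point $z$, a weight $\tau\in(0,1]$ and a matrix $H\succ0$, our subproblem is
\begin{equation}\label{sub}
\min_{w\in\R^n}\ M_{y,\mu}(w)+\frac\tau2\|w-z\|_H^2 .
\end{equation}
The procedure \textsc{Step}$(z,\tau)$ updates the current point $x$ and the current matrix $H$ as follows.
\begin{enumerate}
\item Set $y=(1-\tau)x+\tau z$ and call the oracle at $y$.
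\item Let $z'$ be the solution of \eqref{sub} and $V$ its optimal value. Set $\hat x=(1-\tau)x+\tau z'$ and call the oracle at $\hat x$.
\item Test whether
\begin{equation}\label{test}
f_i(\hat x)\le f_i(y)+\langle\nabla f_i(y),\hat x-y\rangle+\tfrac12\|\hat x-y\|_H^2\qquad\text{for all }i.
\end{equation}
If not, choose a violating index $i$, perform the update
\begin{equation}\label{upd}
H\leftarrow H+\frac{vv^T}{\|v\|_{H^{-1}}^2},\qquad v=\nabla f_i(\hat x)-\nabla f_i(y),
\end{equation}
and go back to item 2.
\item If $\Phi_\mu(\hat x)<\Phi_\mu(x)$, set $x\leftarrow\hat x$. Return $V$ and $\xi=\tau H(z-z')$.
\end{enumerate}
For $n=1$, the update \eqref{upd} is the usual doubling of a Lipschitz estimate.

It remains to choose $z$. For $\Sigma\succ0$ let $\E(z,\Sigma)=\{w:\|w-z\|_{\Sigma^{-1}}\le1\}$. Given $\sigma>0$, assign to this ellipsoid the cost
\begin{equation}\label{Psi}
\Psi(z,\Sigma)=\frac{\|z-x_0\|^2+\tr\Sigma}{\sigma^2}-n-\ln\det\frac{\Sigma}{\sigma^2}.
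\end{equation}
It is nonnegative because $t-1-\ln t\ge0$. For a polyhedron $P$ with nonempty interior, define
\begin{equation}\label{center}
\psi(P)=\min\{\Psi(z,\Sigma):\E(z,\Sigma)\subseteq P\}.
\end{equation}
In the variables $z$ and $S=\Sigma^{1/2}$, the cost is strictly convex and has compact sublevel sets. A half-space $\langle u,w\rangle\le b$ imposes the convex constraint $\langle u,z\rangle+\|Su\|\le b$. Hence \eqref{center} is a convex program with a unique solution. We denote the center of the optimal ellipsoid by $z(P)$. It is interior to $P$, so a cut through it leaves a polyhedron with nonempty interior.

Algorithm \ref{alg1} solves the problem for a given radius and tolerance. A cut made with weight $\tau$ is safe when the optimality gap exceeds $\tau\eta$, but the gap is unknown. Cuts are therefore provisional at first. Except at the smallest weight, they are kept only after a later decrease of $\Phi_\mu$ has shown that the gap was large enough.

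\begin{algorithm}[ht]
\caption{\textsc{Solve}$(\mu,r,\eps)$}\label{alg1}
\begin{algorithmic}[1]
\State $x\gets x_0$, $N\gets1$.
\State $\eta\gets\eps N$, $\sigma^2\gets r^2/N$, $H\gets(\eta/\sigma^2)I$, $P\gets\R^n$, $K\gets0$. \Comment{a \emph{run} starts}
\While{$K<7N$} \Comment{a \emph{round}}
 \For{$\tau=1,\frac12,\frac14,\dots,\frac1N$} \Comment{a \emph{phase}}
  \State $Q\gets P$.
  \Repeat
   \State $z\gets z(Q)$, $(V,\xi)\gets\textsc{Step}(z,\tau)$.
   \If{$V\ge\Phi_\mu(x)-\tau\eta/2$, with the updated $x$,}
    \State $Q\gets Q\cap\{w:\langle\xi,w-z\rangle\le0\}$. \Comment{a \emph{cut step}}
   \Else
    \State Leave $Q$ unchanged. \Comment{a \emph{descent step}}
   \EndIf
  \Until{the phase has had $1/\tau$ cut steps or $4/\tau$ descent steps}
  \State If it had $1/\tau$ cut steps, set $(P',q)\gets(Q,1/\tau)$. Otherwise exit the for-loop.
 \EndFor
 \State $P\gets P'$, $K\gets K+q$. \Comment{these $q$ cuts are \emph{kept}}
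\EndWhile
\State \Return $x$.
\Statex \textbf{Restart rule.} As soon as a run has made $N+1$ updates \eqref{upd}, abandon it, set $N\gets2N$ and go to line 2.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} removes the need for $r$ and $\eps$.

\begin{algorithm}[ht]
\caption{Accelerated proximal gradient method with matrix backtracking}\label{alg2}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$ and $L_0>0$.
\State Let $\mu_0$ be the first of $L_0,2L_0,4L_0,\dots$ for which $\hat x_0=\arg\min M_{x_0,\mu_0}$ satisfies \eqref{test} with $\hat x=\hat x_0$, $y=x_0$, $H=\mu_0I$.
\State $r_0\gets2\|\hat x_0-x_0\|$. If $r_0=0$, stop.
\For{$s=0,1,2,\dots$}
 \State $w_s\gets\textsc{Solve}(\mu_s,\,r_s,\,\mu_sr_s^2/128)$.
 \State $\mu_{s+1}\gets\mu_s/2$, \quad $r_{s+1}\gets2\|w_s-x_0\|+r_s/4$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line 1 of Algorithm \ref{alg2} is an ordinary line search. It uses at most $3+\log_2\max\{1,L(f)/L_0\}$ calls. For $k\ge1$, we define $x_k$ as a point with the smallest value of $\Phi$ among those queried in line 1 and in the next $k$ calls. Thus $k$ also counts all later backtracking trials. If $r_0=0$, we put $x_k=x_0$.

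The rate is proved under the same condition as in \cite{HCT,TFY}.

\begin{assumption}\label{a:R}
Let $\mathcal L=\{x:F(x)\le F(x_0)\}$. For each $x\in\mathcal L$ there is $x'\in X^*$ with $F(x')\le F(x)$, and
\[
R:=\sup_{F^*\in F(X^*\cap\mathcal L)}\ \inf_{z\in F^{-1}(\{F^*\})}\|z-x_0\|^2<\infty .
\]
\end{assumption}

We need only the following consequence.

\begin{lemma}\label{l:R}
Under Assumption \ref{a:R}, $\Phi$ has a minimizer $x^*$ with $\|x^*-x_0\|^2\le R$.
\end{lemma}
\begin{proof}
Since $\Phi(x_0)=0$, there is a minimizing sequence in $\mathcal L$. By Assumption \ref{a:R}, its $j$th term can be replaced by a point within distance $\sqrt{R+1/j}$ of $x_0$ without increasing any $F_i$. Take a cluster point of the new sequence and use the continuity of $\Phi$.
\end{proof}

We now analyze the two components of the method. The first result extends the familiar logarithmic count of backtracking steps to matrices.

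\begin{proposition}\label{p:back}
Let $B$ be a curvature bound. Starting from $H=\ell I$, the update \eqref{upd} is performed at most $2\D_B(\ell/16)$ times. After $T$ updates, $\det H=2^T\ell^n$.
\end{proposition}
\begin{proof}
Let $A$ be obtained from $B$ by replacing each eigenvalue $\lambda_j$ with $\max\{\lambda_j,\ell/16\}$. Then $A$ is a curvature bound, $\ell I\preceq16A$, and $\det(16A)=\ell^ne^{\D_B(\ell/16)}$.

Suppose that \eqref{test} fails for $i$, and put $d=\hat x-y$. By convexity,
\[
\tfrac12\|d\|_H^2<f_i(\hat x)-f_i(y)-\langle\nabla f_i(y),d\rangle\le\langle v,d\rangle .
\]
In particular $v\ne0$, and
$\langle v,d\rangle^2\le\|v\|_{H^{-1}}^2\|d\|_H^2\le2\|v\|_{H^{-1}}^2\langle v,d\rangle$.
Lemma \ref{l:coco} now gives
\[
\|v\|_{A^{-1}}^2\le\langle v,d\rangle\le2\|v\|_{H^{-1}}^2 .
\]
Hence the matrix $E$ added in \eqref{upd} satisfies $\tr(A^{-1}E)\le2$. It has rank one and $\tr(H^{-1}E)=1$, so the update doubles $\det H$.

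Let $E_1,\dots,E_T$ be the first $T$ added matrices. Since $\det(I+Z)\le e^{\tr Z}$ for $Z\succeq0$,
\[
2^T\ell^n=\det\Big(\ell I+\sum_tE_t\Big)\le\det\Big(16A+\sum_tE_t\Big)\le\ell^ne^{\D_B(\ell/16)}e^{T/8}.
\]
The claim follows from $\ln2-\frac18>\frac12$.
\end{proof}

The second result shows that each cut raises $\psi$ by an amount independent of the dimension.

\begin{proposition}\label{p:cut}
Let $P$ be a polyhedron with nonempty interior, let $\xi\ne0$, and put $P^+=P\cap\{w:\langle\xi,w-z(P)\rangle\le0\}$. Then $\psi(P^+)\ge\psi(P)+\frac14$.
\end{proposition}
\begin{proof}
Let $(z,\Sigma)$ and $(z^+,\Sigma^+)$ solve \eqref{center} for $P$ and $P^+$. Put
\[
d=z^+-z,\qquad S=\Sigma^{1/2},\qquad Y=(S^{-1}\Sigma^+S^{-1})^{1/2},
\]
so that $\Sigma^+=SY^2S$. Let $t_1,\dots,t_n$ be the eigenvalues of $Y$, and let $t$ be the smallest. We compare $\E(z,\Sigma)$ with two kinds of ellipsoids in $P$.

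\emph{First comparison.} For $\theta\in[0,1]$ let $Y_\theta=(1-\theta)I+\theta Y$. If $\|u\|\le1$, then
\[
z+\theta d+SY_\theta u=(1-\theta)(z+Su)+\theta(z^++SYu)\in P .
\]
So $\E(z+\theta d,SY_\theta^2S)\subseteq P$, and $\chi(\theta)=\Psi(z+\theta d,SY_\theta^2S)$ satisfies $\chi'(0)\ge0$. The function $\chi$ is a convex quadratic plus $-2\sum_j\ln(1+\theta(t_j-1))$. Therefore
\begin{equation}\label{gain1}
\psi(P^+)-\psi(P)\ge\chi(1)-\chi(0)-\chi'(0)\ge2\sum_j(t_j-1-\ln t_j)\ge2(t-1-\ln t).
\end{equation}

\emph{Second comparison.} Let $\bar z=z+d/2$ and $\bar\Sigma=SYS+\frac14dd^T$. Take any half-space $\langle u,w\rangle\le b$ containing $P$, and put $h=b-\langle u,\bar z\rangle$ and $\delta=\langle u,d\rangle/2$. It contains both optimal ellipsoids, so $\|Su\|\le h+\delta$ and $\|YSu\|\le h-\delta$. Hence $h\ge0$ and
\[
\langle u,\bar\Sigma u\rangle=\langle Su,YSu\rangle+\delta^2\le(h+\delta)(h-\delta)+\delta^2=h^2 .
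\]
This proves $\E(\bar z,\bar\Sigma)\subseteq P$. With $e=S^{-1}d$ we have
\begin{align*}
\|\bar z-x_0\|^2+\tfrac14\|d\|^2&=\tfrac12\big(\|z-x_0\|^2+\|z^+-x_0\|^2\big),\\
SYS&\preceq\tfrac12S(I+Y^2)S=\tfrac12(\Sigma+\Sigma^+),\\
\det\bar\Sigma&=\sqrt{\det\Sigma\,\det\Sigma^+}\,\big(1+\tfrac14\langle e,Y^{-1}e\rangle\big).
\end{align*}
The point $z$ lies on the cutting hyperplane, so it is not interior to $\E(z^+,\Sigma^+)$. This means $\langle e,Y^{-2}e\rangle\ge1$, and thus $\langle e,Y^{-1}e\rangle\ge t$. Substituting in \eqref{Psi},
\[
\psi(P)\le\Psi(\bar z,\bar\Sigma)\le\tfrac12\big(\psi(P)+\psi(P^+)\big)-\ln(1+t/4),
\]
which gives
\begin{equation}\label{gain2}
\psi(P^+)-\psi(P)\ge2\ln(1+t/4).
\end{equation}

If $t\le0.55$, the right side of \eqref{gain1} exceeds $0.29$. If $t\ge0.55$, the right side of \eqref{gain2} exceeds $0.25$.
\end{proof}

\section{Convergence Rate}\label{sec:rate}
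We begin with two inequalities for a single step.

\begin{proposition}\label{p:step}
Suppose that \textsc{Step}$(z,\tau)$ changes $x$ to $x^+$, ends with the matrix $H$, and returns $(V,\xi)$. Then
\begin{equation}\label{desc}
\Phi_\mu(x^+)\le\min\{\Phi_\mu(x),\,(1-\tau)\Phi_\mu(x)+\tau V\},
\end{equation}
and for all $w,w^*\in\R^n$,
\begin{equation}\label{sep}
\langle\xi,w-z\rangle\le\Phi_\mu(w^*)-V+\frac\tau2\|w-w^*\|_H^2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $M=M_{y,\mu}$. We use \eqref{test}, the convexity of $M$, the bound $M\le\Phi_\mu$, and $\hat x-y=\tau(z'-z)$ to get
\[
\Phi_\mu(\hat x)\le M(\hat x)+\tfrac12\|\hat x-y\|_H^2\le(1-\tau)\Phi_\mu(x)+\tau\Big(M(z')+\frac\tau2\|z'-z\|_H^2\Big).
\]
This proves \eqref{desc}. The optimality condition of \eqref{sub} is $\xi\in\partial M(z')$. Hence
\[
\Phi_\mu(w^*)\ge M(z')+\langle\xi,w^*-z'\rangle=M(z')+\tau\|z-z'\|_H^2+\langle\xi,w-z\rangle+\langle\xi,w^*-w\rangle .
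\]
Since $\langle\xi,w^*-w\rangle\ge-\frac\tau2\|z-z'\|_H^2-\frac\tau2\|w-w^*\|_H^2$, we obtain \eqref{sep}.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\mu\ge0$ and $r,\eps>0$, and let $B$ be any curvature bound. Algorithm \ref{alg1} stops after at most
\[
5200\max\{1,\N_B(r^2/\eps)\}
\]
oracle calls, and its output $\bar x$ satisfies
\begin{equation}\label{cert}
\Phi_\mu(\bar x)\le\min_{\|w-x_0\|\le r}\Phi_\mu(w)+\eps .
\end{equation}
In particular, if Assumption \ref{a:R} holds, $\mu=0$ and $r^2\ge R$, then $F(\bar x)\le F(x_0)$ and $u_0(\bar x)\le\eps$.
\end{theorem}
\begin{proof}
By \eqref{desc}, the value $\Phi_\mu(x)$ never increases, and a descent step with weight $\tau$ lowers it by more than $\tau^2\eta/2$. For $\tau=1$, \eqref{desc} gives $\Phi_\mu(x^+)\le V$, so the step is a cut step. Hence every round defines $(P',q)$ anew in its first phase.

\emph{Number of calls.} A phase with weight $\tau$ has at most $5/\tau$ steps. A round that keeps $q$ cuts therefore has at most $5(1+2+4+\dots+2q)<20q$ steps. An unfinished round has fewer than $10N$ steps. We have $K<7N$ at the start of each round and $q\le N$, so every run has at most $160N$ steps. Each step uses two calls, plus one for each update \eqref{upd}. So a run uses at most $322N$ calls.

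If a run is abandoned, Proposition \ref{p:back} with $\ell=\eps N^2/r^2$ gives $N<2\D_B(\eps N^2/(16r^2))$. As $\D_B$ is nonincreasing, for every $\lambda>0$ we have either $N<4\sqrt{\lambda r^2/\eps}$ or $N<2\D_B(\lambda)$. Thus $N\le4\N_B(r^2/\eps)$.

It follows that some run finishes, and its parameter satisfies $N\le\max\{1,8\N_B(r^2/\eps)\}$. Including the call at $x_0$, the total number of calls is at most $1+322(2N-1)\le644N$. This proves the count.

\emph{Accuracy.} Suppose that $\Phi_\mu(\bar x)>\Phi_\mu(w^*)+\eps$ for some $w^*$ with $\|w^*-x_0\|\le r$. Consider the last run. Let $\bar H$ and $\bar P$ be its final matrix and polyhedron, and put
\[
\E^*=\E(w^*,\eta\bar H^{-1})=\{w:\|w-w^*\|_{\bar H}^2\le\eta\}.
\]
Take a kept cut $(z,\xi,V)$ of this run, made with weight $\tau$, and let $U$ be the value of $\Phi_\mu(x)$ just after that step. We claim that
\begin{equation}\label{gap}
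U-\Phi_\mu(w^*)>\tau\eta .
\end{equation}
If $\tau=1/N$, then $\tau\eta=\eps$, and \eqref{gap} follows from $U\ge\Phi_\mu(\bar x)$. If $\tau>1/N$, the cut was kept because the next phase, with weight $\tau/2$, had $8/\tau$ descent steps. Each of them lowered $\Phi_\mu(x)$ by more than $\tau^2\eta/8$. So $U-\tau\eta>\Phi_\mu(\bar x)>\Phi_\mu(w^*)$, and \eqref{gap} holds again.

The matrix used in that step is $\preceq\bar H$, and $V\ge U-\tau\eta/2$. By \eqref{sep} and \eqref{gap}, every $w\in\E^*$ satisfies
\[
\langle\xi,w-z\rangle\le\Phi_\mu(w^*)-U+\tau\eta<0 .
\]
Thus every kept cut has $\xi\ne0$, and $\E^*\subseteq\bar P$.

Each phase starts from the polyhedron of the cuts kept so far. Hence $\bar P$ arises from $\R^n$ by at least $7N$ successive cuts, each through the center of the preceding polyhedron. Proposition \ref{p:cut} gives $\psi(\bar P)\ge7N/4$.

On the other hand, $\eta\bar H^{-1}\preceq\sigma^2I$, and the run made at most $N$ updates. By \eqref{Psi} and Proposition \ref{p:back},
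\[
\psi(\bar P)\le\Psi(w^*,\eta\bar H^{-1})\le\frac{r^2}{\sigma^2}+\ln\det\frac{\sigma^2\bar H}{\eta}\le N+N\ln2<\frac{7N}4 .
\]
This contradiction proves \eqref{cert}. The last assertion follows from $\Phi(\bar x)\le\Phi(x_0)=0$ and Lemmas \ref{l:merit} and \ref{l:R}.
\end{proof}

We can now prove the improvement of \eqref{old}.

\begin{theorem}\label{th:rate}
Suppose that Assumption \ref{a:R} holds, and let $\{x_k\}$ be generated by Algorithm \ref{alg2}. Then $F(x_k)\le F(x_0)$ for all $k$, and the following statements hold for every curvature bound $B$.

(i) For every $p\in(0,\infty]$ and every $k\ge1$,
\[
u_0(x_k)\le C_p\,\frac{\max\{L_0,\|B\|_p\}\,R}{k^{2+1/p}} .
\]
The constant $C_p$ depends only on $p$, and it is bounded for $1\le p\le\infty$.

(ii) There is an absolute constant $C$ such that, for all $\eps,\lambda>0$, we have $u_0(x_k)\le\eps$ whenever
\[
k\ge C\Big(\sqrt{\lambda R/\eps}+\big(1+\D_B(\lambda)\big)\ln(2+\mu_0R/\eps)\Big).
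\]
\end{theorem}
\begin{proof}
Since $x_0$ is queried in line 1, we have $\Phi(x_k)\le0$, that is, $F(x_k)\le F(x_0)$. Let $x^*$ be as in Lemma \ref{l:R}, put $\Phi^*=\Phi(x^*)$, and let $\pi_s$ be the minimizer of $\Phi_{\mu_s}$. From $\Phi_{\mu_s}(\pi_s)\le\Phi_{\mu_s}(x^*)$ we get $\|\pi_s-x_0\|\le\sqrt R$.

Put $a=\pi_s-x_0$ and $a'=\pi_{s+1}-x_0$. Then $-\mu_sa\in\partial\Phi(\pi_s)$ and $-\mu_sa'/2\in\partial\Phi(\pi_{s+1})$. Monotonicity of $\partial\Phi$ gives $2\|a\|^2+\|a'\|^2\le3\|a\|\|a'\|$, and hence
\begin{equation}\label{path}
\|\pi_{s+1}-x_0\|\le2\|\pi_s-x_0\| .
\end{equation}

We show by induction that
\begin{equation}\label{rad}
\|\pi_s-x_0\|\le r_s\le4\sqrt R .
\end{equation}
The test in line 1 gives $\Phi(\hat x_0)\le M_{x_0,\mu_0}(\hat x_0)$. The model is $\mu_0$-strongly convex and is minimized at $\hat x_0$, so
\[
\Phi(\hat x_0)+\frac{\mu_0}2\|w-\hat x_0\|^2\le M_{x_0,\mu_0}(w)\le\Phi_{\mu_0}(w)\qquad\text{for all }w .
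\]
Taking $w=x^*$ yields
\begin{equation}\label{init}
\Phi(\hat x_0)-\Phi^*\le\mu_0R/2,\qquad\|x^*-\hat x_0\|\le\sqrt R .
\end{equation}
Taking $w=\pi_0$ and using $\Phi_{\mu_0}(\pi_0)\le\Phi_{\mu_0}(\hat x_0)$ yields $\|\pi_0-\hat x_0\|\le\|\hat x_0-x_0\|$. These bounds give \eqref{rad} for $s=0$. If $r_0=0$, then $\pi_0=x_0$, so $0\in\partial\Phi(x_0)$ and there is nothing more to prove. Otherwise all $r_s$ are positive.

Assume \eqref{rad} for some $s$. Theorem \ref{th:upper} gives
\begin{equation}\label{stage}
\Phi_{\mu_s}(w_s)\le\Phi_{\mu_s}(\pi_s)+\mu_sr_s^2/128 ,
\end{equation}
so $\|w_s-\pi_s\|\le r_s/8$ by strong convexity. Therefore
\[
2\|\pi_s-x_0\|\le r_{s+1}\le2\|\pi_s-x_0\|+r_s/2\le4\sqrt R .
\]
Together with \eqref{path}, this proves \eqref{rad} for $s+1$.

By \eqref{stage}, \eqref{rad} and $\Phi_{\mu_s}(\pi_s)\le\Phi^*+\mu_sR/2$, we have $\Phi(w_s)-\Phi^*\le\frac58\mu_sR$. Each $w_s$ is a queried point. Suppose that call $k$ is made during iteration $s$. We compare $x_k$ with $w_{s-1}$, or use \eqref{init} if $s=0$. With Lemma \ref{l:merit} and Theorem \ref{th:upper}, this gives
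\begin{equation}\label{both}
u_0(x_k)\le\Phi(x_k)-\Phi^*\le\tfrac54\mu_sR,\qquad
k\le5200\sum_{j=0}^s\max\{1,\N_B(128/\mu_j)\}.
\end{equation}

(i) Put $b=\max\{L_0,\|B\|_p\}$ and $\gamma=1/(2+1/p)$. For $p<\infty$, the inequality $\ln u\le u^p/p$ gives $\D_B(\lambda)\le(b/\lambda)^p/p$. Choosing $\lambda=b\,(bt)^{-1/(2p+1)}$ in \eqref{DN}, we find
\begin{equation}\label{schatten}
\N_B(t)\le(1+1/p)(bt)^\gamma .
\end{equation}
For $p=\infty$, the choice $\lambda=b$ gives the same bound.

The test in line 1 holds once $\mu_0\ge\lambda_1$, so $\mu_j\le\mu_0\le2b$. Hence the right side of \eqref{schatten} is at least $1$ for $t=128/\mu_j$. Summing the geometric series in \eqref{both},
\[
k\le c_p\Big(\frac{128b}{\mu_s}\Big)^\gamma,\qquad c_p=\frac{5200(1+1/p)}{1-2^{-\gamma}} .
\]
Thus $\mu_s\le128b\,(c_p/k)^{2+1/p}$, and (i) holds with $C_p=160\,c_p^{2+1/p}$.

(ii) If $u_0(x_k)>\eps$, then $\mu_s>4\eps/(5R)$ by \eqref{both}. Hence $s<\log_2(5\mu_0R/(4\eps))$ and $\sum_{j\le s}\mu_j^{-1/2}\le4\sqrt{R/\eps}$. Inserting $\N_B(128/\mu_j)\le\sqrt{128\lambda/\mu_j}+\D_B(\lambda)$ in \eqref{both} shows that $k$ is below the stated threshold, for a suitable absolute $C$.
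\end{proof}

\begin{corollary}
Under Assumption \ref{a:R}, every accumulation point of the sequence generated by Algorithm \ref{alg2} is weakly Pareto optimal for \eqref{mop}.
\end{corollary}
\begin{proof}
By \eqref{both}, $\Phi(x_k)\to\Phi^*$. An accumulation point therefore minimizes $\Phi$, and Lemma \ref{l:merit} applies.
\end{proof}

\section{Lower Bound and Examples}\label{sec:low}
We next show that Theorem \ref{th:upper} is sharp for each individual matrix $B$. As usual, the output of a method is counted as its last query.

\begin{theorem}\label{th:lower}
Let $m\ge1$, $B\succeq0$ and $r,\eps>0$, and let $T$ be an integer with $1\le T\le\N_B(r^2/\eps)/14$. Consider any deterministic method, which may depend on these data. There is a problem \eqref{mop} with $g_i=0$, with curvature bound $B$, and satisfying Assumption \ref{a:R} with $R\le r^2$, on which $u_0>\eps$ at each of the first $T$ query points.
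\end{theorem}
\begin{proof}
We take all $f_i$ equal to one function $f$, so that $u_0=f-\min f$. We may assume that $x_0=0$ and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Put $\lambda=64\eps T^2/r^2$. Then $\sqrt{\lambda r^2/\eps}=8T$, so $\D_B(\lambda)\ge6T>T\ln256$. We can therefore choose integers $b_j\ge0$ with $\sum_jb_j=T$ such that $256^{b_j-1}\lambda\le\lambda_j$ whenever $b_j\ge1$. The function $f$ will depend only on the coordinates with $b_j\ge1$. There are at most $T$ of them, and we discard the others, so that $B\succ0$.

For $1\le s\le b_j$ define
\[
\nu_s=16^{s-1}\eps,\qquad\omega_{j,s}=\frac{3r}{4\sqrt T}\,4^{s-b_j},\qquad\alpha_{j,s}=\frac{3\nu_s}{\omega_{j,s}} .
\]
Then $\alpha_{j,s-1}=\alpha_{j,s}/4$, and
\begin{equation}\label{slope}
\frac{\alpha_{j,s}^2}{\lambda_j}\le\frac{16\cdot256^{b_j-1}\eps^2T}{r^2\lambda_j}\le\frac{\eps}{4T}=:G^2 .
\end{equation}

\emph{Affine pieces.} For each coordinate we maintain a pair $(c_j,s_j)$, initially $(0,b_j)$. While $s_j\ge1$, let
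\[
e_j(x)=\nu_{s_j}+\alpha_{j,s_j}|x^{(j)}-c_j| ,
\]
where $x^{(j)}$ is the $j$th coordinate of $x$. At the $t$th query $y_t$, choose $j$ with $s_j\ge1$ that maximizes $e_j(y_t)$. Let $s=s_j$, and let $\zeta\in\{-1,1\}$ be a sign of $y_t^{(j)}-c_j$. Define
\[
a_t(x)=\nu_s+\alpha_{j,s}\,\zeta\,(x^{(j)}-c_j),
\]
and then set $c_j\gets c_j-\zeta\omega_{j,s}$ and $s_j\gets s-1$.

If $s\ge2$, this does not increase $e_j$ at any point, because the slope decreases and $\nu_{s-1}+\alpha_{j,s-1}\omega_{j,s}=\frac{13}{16}\nu_s$. Also, each piece lies below the function $e_j$ from which it was formed. By the choice of $j$,
\begin{equation}\label{order}
a_t(y_t)\ge\eps,\qquad a_{t'}(y_t)\le a_t(y_t)\quad\text{for }t'>t .
\end{equation}

Let $c^*$ be the final vector of centers. Then $|c_j^*|\le\frac43\omega_{j,b_j}=r/\sqrt T$, so $\|c^*\|\le r$. The moves of $c_j$ that follow a move of length $\omega_{j,s}$ have total length at most $\omega_{j,s}/3$. Therefore
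\[
a_t(c^*)\le\nu_s-\tfrac23\alpha_{j,s}\omega_{j,s}=-\nu_s\le-\eps\qquad\text{for all }t .
\]

\emph{Smoothing.} For $t\le T$ put
\[
h_t(x)=\max\Big\{-\eps,\ \max_{t'\le t}\big[a_{t'}(x)-2G^2t'\big]\Big\},\qquad
\tilde h_t(y)=\min_w\Big\{h_t(w)+\tfrac12\|w-y\|_B^2\Big\}.
\]
We answer the $t$th query with the value and gradient of $\tilde h_t$, and we set $f=\tilde h_T$.

By \eqref{slope}, all $a_t$ and $h_t$ are $G$-Lipschitz for $\|\cdot\|_B$. So the minimizer $w$ in the definition of $\tilde h_t(y)$ satisfies $\|w-y\|_B\le G$, and $h_t-G^2/2\le\tilde h_t\le h_t$. The Moreau envelope $\tilde h_t$ is convex and has gradient $B(y-w)$ at $y$. Using this same $w$ as a candidate at another point shows that $\tilde h_t$ satisfies \eqref{curv}.

If $\|w-y_t\|_B\le G$ and $t'>t$, then \eqref{order} gives
\[
a_{t'}(w)-2G^2t'\le a_t(y_t)-G^2-2G^2t\le a_t(w)-2G^2t .
\]
Thus $h_T=h_t$ on this ball, and $f$ has the same value and gradient at $y_t$ as $\tilde h_t$. All answers are therefore consistent with $f$.

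Finally, $\min f=f(c^*)=-\eps$, so Assumption \ref{a:R} holds with $R\le r^2$. For every $t\le T$,
\[
f(y_t)\ge\eps-2G^2T-G^2/2\ge3\eps/8 .
\]
Hence $u_0(y_t)>\eps$.
\end{proof}

The exponent in Theorem \ref{th:rate}(i) is also optimal for each $p$, among bounds that do not depend on $n$. Let $n\ge k$, and let $B$ have $k$ eigenvalues equal to $bk^{-1/p}$ and all others zero, so that $\|B\|_p=b$. Take
\[
\eps=\frac{e^{-14}}{196}\cdot\frac{br^2}{k^{2+1/p}} .
\]
If $\lambda\le e^{-14}bk^{-1/p}$, then $\D_B(\lambda)\ge14k$. Otherwise $\sqrt{\lambda r^2/\eps}\ge14k$. So Theorem \ref{th:lower} applies with $T=k$.

Table \ref{tab} bounds $\N_B(t)$ for several spectra, where $t=R/\eps$ and $L=\lambda_1$. When $L(f)=L$, the estimate \eqref{old} gives $O(\sqrt{Lt})$ iterations in every row. The last row uses $\sum_{j\le J}\ln(J/j)\le J$.

\begin{table}[ht]
\centering
\caption{Complexity for some curvature spectra}\label{tab}
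\begin{tabular}{lll}
\hline
Spectrum & Choice of $\lambda$ & Upper bound on $\N_B(t)$\\
\hline
arbitrary & $L$ & $\sqrt{Lt}$\\
rank at most $j$, with $j^2\le Lt$ & $j^2/t$ & $j+j\ln(Lt/j^2)$\\
$j$ outliers, with $\lambda_{j+1}>0$ & $\lambda_{j+1}$ & $\sqrt{\lambda_{j+1}t}+j\ln(L/\lambda_{j+1})$\\
given trace & $(\tr B)^{2/3}t^{-1/3}$ & $2(t\tr B)^{1/3}$\\
$\lambda_j\le Lj^{-\alpha}$ & $L(Lt)^{-\alpha/(2+\alpha)}$ & $(1+\alpha)(Lt)^{1/(2+\alpha)}$\\
\hline
\end{tabular}
\end{table}

For a concrete case, let $f_i(x)=\frac1J\sum_{j=1}^J\phi_{ij}(\langle a_j,x\rangle)$, where $\|a_j\|\le1$ and each $\phi_{ij}$ is convex with a $1$-Lipschitz derivative. This covers least squares, Huber and logistic losses on shared data. The matrix $B=\frac1J\sum_ja_ja_j^T$ is a curvature bound with $\tr B\le1$. With $L_0\le1$, Theorem \ref{th:rate} gives $u_0(x_k)=O(R/k^3)$ uniformly in $n$, $m$, $J$ and the regularizers $g_i$. On this class, \eqref{old} gives only $O(R/k^2)$.

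\section{Conclusion}\label{sec:con}
Under the hypotheses of \cite{HCT}, matrix backtracking improves the rate $O(L(f)R/k^2)$ to $O(\|B\|_pR/k^{2+1/p})$, for every curvature bound $B$ and every $p$. When a radius and a tolerance are given, the method has optimal oracle complexity for every spectrum, without knowing that spectrum.

Two questions remain. First, when the radius and the tolerance are not given, the bound of Theorem \ref{th:rate}(ii) for general spectra has an extra logarithmic factor, and we do not know whether it can be removed. Second, each cut requires the convex program \eqref{center}, and \eqref{sub} uses a variable metric. We have made no numerical experiments, and a version with cheap steps and small constants would be needed in practice.

\begin{thebibliography}{99}
\bibitem{AL} O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986), 499--523.
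\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183--202.
\bibitem{CTY} J. Chen, L. Tang, X. Yang, Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration, arXiv:2411.07253.
\bibitem{CDP} K. Crammer, M. Dredze, F. Pereira, Exact convex confidence-weighted learning, NIPS 2008.
\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1--14.
\bibitem{Huang} C. Huang, The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization, arXiv:2611.06125.
\bibitem{HCT} C. Huang, J. Chen, L. Tang, Accelerated proximal gradient method with backtracking for multiobjective optimization, arXiv:2412.14007.
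\bibitem{JM} R. Jiang, A. Mokhtari, Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization, NeurIPS 2023.
\bibitem{Kun} F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, NeurIPS 2023.
\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, preprint, 2023.
\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.
\bibitem{LTY} H. Luo, L. Tang, X. Yang, An accelerated gradient method with adaptive restart for convex multiobjective optimization problems, arXiv:2501.07863.
\bibitem{MIY} Y. Miyazaki, M. Ito, S. Yagishita, A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization, arXiv:2608.02201.
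\bibitem{NY} A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Nes83} Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (1983), 543--547.
\bibitem{Nes04} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{RN} A. Rodomanov, Y. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, Math. Program. 199 (2023), 305--341.
\bibitem{SGB} K. Scheinberg, D. Goldfarb, X. Bai, Fast first-order methods for composite convex optimization with backtracking, Found. Comput. Math. 14 (2014), 389--417.
\bibitem{Shor} N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.
\bibitem{TFY} H. Tanabe, E. H. Fukuda, N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, Comput. Optim. Appl. 86 (2023), 421--455.
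\bibitem{merit} H. Tanabe, E. H. Fukuda, N. Yamashita, New merit functions for multiobjective optimization and their properties, Optimization 73 (2024), 3821--3858.
\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids, Soviet Math. Dokl. 37 (1988), 226--230.
\end{thebibliography}
\end{document}
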